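# Nonlinear Optimization: Structural Stability on Unbounded Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with $C^2$ data,

$$\mathcal P:\ \text{Min } f(x) \text{ on } M=\{x\in\mathbb R^n \mid H(x)=0,\ G(x)\ge 0\},$$

where $M$ need not be compact. Such a problem is structurally stable if all problems close to it in the Whitney $C^2$-topology have the same lower level sets, up to a continuous family of homeomorphisms of $\mathbb R^n$ and a reparametrization $\psi$ of the levels. For compact $M$, Guddat, Jongen and Weber characterized this property by the first three of the following conditions:

C1. The Mangasarian–Fromovitz constraint qualification holds throughout $M$.
C2. All Kuhn–Tucker points are strongly stable (Kojima).
C3. The function $f$ is injective on the set of Kuhn–Tucker points.
C4. Near each Kuhn–Tucker value, the family of lower level sets is topologically trivial outside a compact set.

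We prove that C1–C4 are always sufficient and that C3 and C4 are always necessary. Conditions C1 and C2 are necessary if the Fritz John points form a bounded set, if the data are semialgebraic, or if $\psi$ is required to be arbitrarily close to the identity. Examples show that they are not necessary in general.

**AMS Subject Classification.** 90C31, 58K25.

**Key words.** Structural stability, unbounded feasible set, triviality at infinity, constraint qualification, strong stability.

## 1. Introduction, Main Result

Fix finite index sets $I=\{1,\dots,m\}$, $m<n$, and $J$. Given $f,h_i,g_j\in C^2(\mathbb R^n,\mathbb R)$, put $H=(h_i)_{i\in I}$, $G=(g_j)_{j\in J}$, and consider

$$\mathcal P:\ \text{Minimize } f \text{ on } M=\{x \mid H(x)=0,\ G(x)\ge0\}.$$

Its lower level sets are $L^t=L^t(\mathcal P)=\{x\in M\mid f(x)\le t\}$. We identify a problem with its data $(f,H,G)$.

A *family* of mappings is always jointly continuous in the parameters and the variable. The inverses of a family of homeomorphisms of an open subset of $\mathbb R^n$ form a family again.

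DEFINITION 1.1 ([1], [2]). Problems $\mathcal P,\tilde{\mathcal P}$ are *equivalent* if there are a family $\phi_t$, $t\in\mathbb R$, of homeomorphisms of $\mathbb R^n$ and an increasing homeomorphism $\psi$ of $\mathbb R$ with $\phi_t(L^t(\mathcal P))=L^{\psi(t)}(\tilde{\mathcal P})$ for all $t$. □

A basic neighbourhood in the Whitney topology $C^2_S$ prescribes positive bounds for the $C^2$-norm of a perturbation on the members of a locally finite family of compact sets.

DEFINITION 1.2. The problem $\mathcal P$ is *structurally stable* ([1], [2]) if it is equivalent to every problem in some $C^2_S$-neighbourhood. We call it *tightly* structurally stable if for each $\varepsilon>0$ there is a neighbourhood in which the equivalences can be chosen with $|\psi(t)-t|<\varepsilon$ for all $t$. □

DEFINITION 1.3. A *motion* over a compact interval $T$ is a family $\theta_t$, $t\in T$, of homeomorphisms of $\mathbb R^n$. It is *faithful on* $U\subset\mathbb R^n$ if, for each $x\in U$, the relation $\theta_t(x)\in L^t$ holds for all $t\in T$ or for none. It is *normalized at* $b$ if $\theta_b=\mathrm{id}$; this can be arranged by passing to $\theta_t\theta_b^{-1}$ and $\theta_b(U)$.

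A value $c$ is *trivial at infinity* if some motion over a neighbourhood of $c$ is faithful outside a compact set.

A pair $(c,x)$ is *regular* if some motion over a neighbourhood of $c$, normalized at $c$, is faithful near $x$. Otherwise it is *singular*, and $c$ is a *singular value*. □

MAIN THEOREM. *For a problem $\mathcal P$ with arbitrary feasible set, consider the conditions*

C1. *MFCQ holds throughout $M$.*
C2. *All Kuhn–Tucker points are strongly stable.*
C3. *The function $f$ is injective on the set of Kuhn–Tucker points.*
C4. *The value of $f$ at each Kuhn–Tucker point is trivial at infinity.*

(a) *$\mathcal P$ is tightly structurally stable if and only if* C1–C4 *hold.*

(b) *Every structurally stable problem satisfies* C3 *and* C4. *Hence a problem satisfying* C1 *and* C2 *is structurally stable if and only if it satisfies* C3 *and* C4.

(c) *Suppose that*

(F) *the Fritz John points of $\mathcal P$ form a bounded set, or $\mathcal P$ has only finitely many singular values.*

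*Then $\mathcal P$ is structurally stable if and only if* C1–C4 *hold.*

(d) *Without* (F), *structural stability implies neither* C1 *nor* C2. □

If $M$ is compact, then (F) and C4 hold trivially. In that case (c) is the theorem whose necessity part is due to Guddat and Jongen [1] and whose sufficiency part is due to Jongen and Weber [2]. Condition (F) also holds for all semialgebraic data, by Hardt's triviality theorem [3] applied to $\{(t,x)\mid x\in L^t\}\subset\mathbb R\times\mathbb R^n$ and the projection to $t$. The only problems whose ordinary structural stability we leave undecided are those which satisfy C3 and C4, violate (F), and violate C1 or C2.

For unbounded feasible sets, Jongen and Weber [4] (see also [5]) use a modified, excisional notion of stability, which refers to bounded pieces of $M$. Here the entire lower level sets are compared. Condition C4 is modelled on the end-triviality of Hayano [6]. He proved that a Morse function with distinct critical values is $C^\infty$-stable if it is end-trivial at these values. For functions on $\mathbb R$, Dimca [7] had given a necessary and sufficient condition. Those results concern unconstrained functions and diffeomorphisms. In that setting stability forces nondegenerate critical points, so (d) has no counterpart.

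We now fix the terms used in the theorem. Let $J_0(x)=\{j\mid g_j(x)=0\}$. At $x\in M$, LICQ means that the *active gradients* $Dh_i(x)$, $i\in I$, and $Dg_j(x)$, $j\in J_0(x)$, are independent. MFCQ means that the $Dh_i(x)$ are independent and that some *MF-vector* $\xi$ satisfies $DH(x)\xi=0$ and $Dg_j(x)\xi>0$ for $j\in J_0(x)$.

A point $x\in M$ is a *Fritz John (FJ) point* if

$$\alpha Df(x)=\sum_{i\in I}\lambda_iDh_i(x)+\sum_{j\in J_0(x)}\mu_jDg_j(x)$$

for some $(\alpha,\lambda,\mu)\ne0$ with $\alpha,\mu\ge0$. It is a *Kuhn–Tucker (KT) point* if $\alpha=1$ is possible. The FJ points are the KT points together with the points violating MFCQ.

Two standard facts will be used without comment. First, a compact set without FJ points (or without violations of MFCQ) keeps this property under $C^1$-small perturbations. Second, at a point where MFCQ holds for $M$, it fails for the system $H=0$, $G\ge0$, $f\le t$ only if the point is a KT point with value $t$ ([2, Lemma 3.1]).

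DEFINITION 1.4 ([8]). A KT point $\bar x$ is *strongly stable* if there is $\bar\delta>0$ with the following property. For each $\delta\in(0,\bar\delta]$, every problem sufficiently $C^2$-close to $\mathcal P$ on the ball $B(\bar x,\bar\delta)$ has exactly one KT point in that ball, and this point lies in $B(\bar x,\delta)$. □

Under MFCQ, a cut-off argument allows us to decrease $\bar\delta$ at will. For multipliers $(\lambda,\mu)$ at a KT point $\bar x$, put $\Lambda=f-\sum\lambda_ih_i-\sum\mu_jg_j$ and $J_+=\{j\mid\mu_j>0\}$. Let $E(\tilde J)$ be the common kernel of $DH(\bar x)$ and the $Dg_j(\bar x)$, $j\in\tilde J$.

LEMMA 1.1 (Kojima [8]). *Under LICQ, $\bar x$ is strongly stable if and only if the determinants of $D^2\Lambda(\bar x)$ on the spaces $E(\tilde J)$, $J_+\subset\tilde J\subset J_0(\bar x)$, are nonzero and of one sign. If MFCQ holds and LICQ fails, $\bar x$ is strongly stable if and only if $D^2\Lambda(\bar x)$ is positive definite on $E(J_+)$ for every choice of multipliers.* □

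A KT point is *nondegenerate* if LICQ holds, $J_+=J_0(\bar x)$, and $D^2\Lambda(\bar x)$ is nonsingular on $E(J_+)$. Such a point is strongly stable.

Sections 2 and 3 construct homeomorphisms with controlled supports, and Section 4 combines them to prove sufficiency. Section 5 treats the necessity of C1–C3. The main step, the necessity of C4, occupies Section 6. Section 7 proves (d).

## 2. Construction Away from the Stationary Points

Our first lemma is a parametrized form of the stability theorem for feasible sets in [9].

Let $V\subset\mathbb R^n$ be open and let $\Omega$ be a locally compact separable metric space. For $(s,p)\in[0,1]\times\Omega$, let $S_{s,p}$ be a system of $m<n$ equations and finitely many inequalities on $V$, with solution set $A_{s,p}$. Its functions are $C^1$ in $x$, with values and gradients continuous in $(s,p,x)$.

The *moving set* $Q\subset\Omega\times V$ consists of those $(p,x)$ such that $x\in A_{s,p}$ for some $s$ and the functions depend on $s$ in every neighbourhood of $(p,x)$. It is closed.

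LEMMA 2.1. *Let $Q\subset\Omega\times K$ with $K\subset V$ compact. Suppose that $S_{s,p}$ satisfies MFCQ at $x$ whenever $(p,x)\in Q$ and $x\in A_{s,p}$. Then there is a family of homeomorphisms $h_{s,p}$ of $V$ such that*

$$h_{0,p}=\mathrm{id},\qquad h_{s,p}(A_{0,p})=A_{s,p},\qquad h_{s,p}=\mathrm{id}\ \text{ if } S_{\cdot,p}\text{ is constant}.\tag{2.1}$$

*Given an open set $O\supset Q$, one can arrange that $h_{s,p}(x)=x$ for $(p,x)\notin O$.*

*Proof.* Fix $(s_0,p_0)$. Put $S=S_{s_0,p_0}$ and $Q_0=\{x\mid(p_0,x)\in Q\}$.

*Step 1.* Around each $x_0\in Q_0$ we choose a small box whose closure, multiplied by a neighbourhood of $p_0$, lies in $O$. If $x_0$ does not solve $S$, we choose it so that no system close to $S$ has a solution in it.

Otherwise take $C^1$-coordinates $(y,u,w)\in\mathbb R^{n-m-1}\times\mathbb R\times\mathbb R^m$ centred at $x_0$, such that $w$ is given by the equations of $S$ and $\partial/\partial u$ is an MF-vector. Take the box $|u|,|w|<r$, $|y|<r'$, with $r'\ll r\ll1$. By the implicit function theorem, every system $C^1$-close to $S$ has in the box the solution set

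$$\{w=\eta(y,u),\ u\ge a(y)\}.\tag{2.2}$$

Here $\eta$ is small, $|a|<r/2$, and both functions are continuous and depend continuously on the system. If no inequality is active at $x_0$, the condition on $u$ and the first map below are omitted.

Let two such systems, with data $(\eta',a')$ and $(\eta'',a'')$, agree outside a compact subset of the box. Let $\beta$ denote cut-offs equal to 1 up to radius $r/2$ and supported within radius $r$. Apply successively

$$(y,u,w)\mapsto\big(y,\ u+\beta(u)\beta(w)(a''-a')(y),\ w\big),$$
$$(y,u,w)\mapsto\big(y,\ u,\ w+\beta(w)(\eta''-\hat\eta)(y,u)\big),\tag{2.3}$$

where the graph of $\hat\eta$ is the image of the graph of $\eta'$ under the first map. The differences being small, these are compactly supported homeomorphisms of the box. Together they carry the first solution set onto the second. They depend continuously on the systems and are the identity if the systems coincide.

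*Step 2.* Choose smooth $\chi_1,\dots,\chi_l\ge0$, each supported in one box, such that $\chi=\sum\chi_i\le1$ and $\chi=1$ near $Q_0$. For $(s,p)$ near $(s_0,p_0)$, the systems

$$S_{s_0,p}+(\chi_1+\dots+\chi_i)(S_{s,p}-S_{s_0,p}),\qquad i=0,\dots,l,$$

are close to $S$ on the boxes.

The last one has solution set $A_{s,p}$. This is clear where $\chi=1$. Where $\chi=0$ it holds because $(p,x)\notin Q$. Finally, each point of the compact closure of $\{0<\chi<1\}$ has a neighbourhood on which either the functions are independent of $s$ for $p$ near $p_0$, or no system close to $S$ has a solution.

Composing the maps of Step 1, we obtain a family carrying $A_{s_0,p}$ onto $A_{s,p}$.

*Step 3.* We concatenate finitely many such families along $[0,1]$. Thus each $p_0$ has a neighbourhood on which a family $k_{s,p}$, $s\in[0,1]$, with all required properties exists. Take a locally finite partition of unity $(\pi_i)$ subordinate to such neighbourhoods, with families $k^i$, and put $\sigma_i=\pi_1+\dots+\pi_i$, $\sigma_0=0$. Let $h_{s,p}$ be the locally finite composition, in the order $i=1,2,\dots$, of the maps

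$$k^i_{s\sigma_i(p),p}\,\big(k^i_{s\sigma_{i-1}(p),p}\big)^{-1},$$

read as the identity where $\pi_i(p)=0$. □

COROLLARY 2.2. *Let the compact set $K$ contain no FJ point with value $c$. Then some motion over a neighbourhood of $c$, normalized at $c$, is faithful near $K$. In particular, every singular pair has the form $(f(x),x)$ with $x$ an FJ point.*

*Proof.* Let $\chi$ be a cut-off equal to 1 near $K\cap M\cap f^{-1}(c)$ whose support contains no FJ point. For small $\tau$ of either sign, apply Lemma 2.1 to $H=0$, $G\ge0$, $f\le c+s\tau\chi$. On a fixed neighbourhood of $K$ this system describes $L^{c+s\tau}$. □

Call a closed set $L$ *flat* in an open set $U$ if the pair $(U,L\cap U)$ is locally homeomorphic to $\mathbb R^n$ together with a closed half-space of $\mathbb R^{n-m}\times\{0\}$. By (2.2), $L^t$ is flat wherever its defining system satisfies MFCQ.

LEMMA 2.3 (Edwards and Kirby [10], Siebenmann [11]). *Let $L$ be flat in $U$ and let $C\subset U$ be compact. Let $\mathcal H$ be the space of homeomorphisms $h$ of $\mathbb R^n$ with $h^{-1}(L)\cap U=L\cap U$, in the compact-open topology. On a neighbourhood of the identity in $\mathcal H$ there is a continuous map $h\mapsto\hat h\in\mathcal H$, fixing the identity, such that $\hat h=h$ on $C$ and $\hat h=\mathrm{id}$ outside a fixed compact subset of $U$.* □

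This is the deformation theorem of [11] for the locally cone-like stratification of $U$ by the manifold boundary of $L$, the rest of $L$, and $U\setminus L$. That theorem deforms a stratum preserving open embedding $h$ near the inclusion into an embedding $h_1$ which is the identity on a prescribed compact neighbourhood of $C$. The deformation preserves strata, has fixed compact support, depends continuously on $h$, and is constant for the inclusion. One puts $\hat h=h_1^{-1}h$.

We shall combine Lemma 2.3 with the following remark. Let $N\neq\emptyset$ be compact. A homeomorphism of $\mathbb R^n$ which is the identity near $\partial N$ fixes points of every component of $\mathbb R^n\setminus\partial N$, and hence preserves $N$. Consequently:

(2.4) If two homeomorphisms agree near $\partial N$, then using one on $N$ and the other off $N$ gives a homeomorphism.

## 3. Construction at a Stationary Point

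We first allow the solution sets to collapse to a point.

LEMMA 3.1. *Let $V$ be an open ball and $K$ a smaller concentric closed ball. Let $S_{s,p}$ have the form $G_{s,p}\ge0$, $F_{s,p}\le0$, with moving set contained in $\Omega\times K$. Assume:*

(i) *$G_{s,p}\ge0$ satisfies MFCQ. The problem of minimizing $F_{s,p}$ under this constraint has exactly one FJ point $y_{s,p}$, which lies in $K$ and is a global minimizer.*

(ii) *The sign ($-$, $0$ or $+$) of $F_{s,p}(y_{s,p})$ is independent of $s$.*

*Then there is a family satisfying* (2.1) *and supported in a fixed compact subset of $V$.*

*Proof.* By uniqueness and compactness, $y_{s,p}$ is continuous. Let $\beta$ be a cut-off on $V$ equal to 1 on $K$. Composing the data with the time-one map of the field $\beta(y)(y_{s,p}-y_{0,p})$, and enlarging $K$, we may assume that $y_{s,p}=y_p$ is independent of $s$.

Put $v(p)=F_{0,p}(y_p)$. If $v(p)\ge0$, then $A_{s,p}$ is $\{y_p\}$ for all $s$ or empty for all $s$, and we put $h_{s,p}=\mathrm{id}$. Over $\{v<0\}$ the systems satisfy MFCQ. There we apply Lemma 2.1 with

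$$O=\{(p,y)\mid v(p)<0,\ y\in V',\ \operatorname{dist}((p,y),Q)<|v(p)|\},$$

where $V'\supset K$ is open and relatively compact in $V$.

Suppose $(p_k,y_k)\in O$ and $p_k\to p$ with $v(p)=0$. Every limit point lies in $Q$, so $y_k\to y_p$. Thus the supports shrink to a point, and the family is continuous. □

LEMMA 3.2. *Let $\bar x$ be a strongly stable KT point satisfying MFCQ. Let $c=f(\bar x)$, and let $V$ be a neighbourhood of $\bar x$.*

(i) *The pair $(c,\bar x)$ is singular.*

(ii) *There is a neighbourhood $W\subset V$ of $\bar x$ with the following property. Let $\mathcal P_s$, $s\in[0,1]$, be a $C^2$-continuous path of problems, sufficiently $C^2$-close to $\mathcal P$ on $V$ and independent of $s$ outside $W$. Suppose that the value $c'$ of its KT point near $\bar x$ is independent of $s$. Then there is a family of homeomorphisms $\phi_t$, supported in $V$, with $\phi_t(L^t(\mathcal P_0))=L^t(\mathcal P_1)$ for all $t$.*

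*Proof.* Let $\bar x=0$, and assume first that $I=\emptyset$.

*Step 1 (splitting).* We find a decomposition $\mathbb R^n=Y\oplus Z$, with coordinates $(y,z)$, having two properties. The origin is a strongly stable strict local minimizer of the *slice problem* $z=0$. Moreover, for small $z\ne0$ there are feasible points $(y,z)$, with $y\to0$ as $z\to0$, at which $f<c$.

If LICQ fails, take $Z=\{0\}$ and use Lemma 1.1 and the second order sufficient condition.

If LICQ holds, join $E(J_0(\bar x))$ to $E(J_+)$ by a chain of spaces $E(\tilde J)$, each a hyperplane in the next. In each step the number of negative eigenvalues of $D^2\Lambda(0)$ grows by at most one. By Lemma 1.1 its parity is constant, so it does not grow.

Let $Z\subset E(J_0(\bar x))$ be a maximal negative definite subspace, and let $Y$ be its $D^2\Lambda(0)$-orthogonal complement in $\mathbb R^n$. The active gradients are independent on $Y$, and $D^2\Lambda(0)$ is positive definite on $E(J_+)\cap Y$. This gives the first property. The active constraints can be solved as equations by some $y=O(|z|^2)$. There $f=c+\frac12D^2\Lambda(0)(z,z)+o(|z|^2)$, which gives the second.

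*Step 2 (marginal functions).* Choose, in this order, a small closed ball $B_Y\subset Y$, a number $\eta>0$, a small closed ball $B_Z\subset Z$, and the admissible size of perturbations. We can arrange that for each admissible problem, with objective $\tilde f$, and each $z\in B_Z$:

- the slice problem satisfies MFCQ on $B_Y$ (LICQ if $Z\neq\{0\}$);
- it has exactly one FJ point $\tilde y(z)$ in $B_Y$, and $\tilde y(z)\in\frac12B_Y$;
- its minimal value $\tilde v(z)$ on $B_Y$ is less than $c+\eta$, whereas $\tilde f>c+2\eta$ at its feasible points in $B_Y\setminus\frac12B_Y$.

So $\tilde y(z)$ is the unique minimizer. For a unique minimizer satisfying LICQ, the directional derivatives of the marginal function are given by the $z$-derivative of the Lagrange function [12]. Hence $\tilde v$ is $C^1$ and depends continuously on the data in the $C^1$-norm. Its critical points correspond to the KT points of the full problem in $B_Y\times B_Z$.

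By strong stability we may assume that there is just one critical point, lying in $\frac12B_Z$. For the unperturbed problem, Step 1 gives $v(z)<c=v(0)$ for $z\ne0$. Thus, for small perturbations, the critical point is the maximizer of $\tilde v$.

*Step 3 (proof of* (i)*).* Suppose that a motion $\theta$, normalized at $c$, is faithful near 0. The slice minimizers $(y(z),z)$, with $z$ in a small closed ball, lie in $L^c$. Their images under $\theta_t$ therefore lie in $L^t$. For $t<c$ close to $c$, the $z$-component of $\theta_t(y(z),z)$ is uniformly close to $z$, so it has a zero by Brouwer's theorem. This yields a feasible point in $B_Y\times\{0\}$ with $f\le t<c$, a contradiction.

*Step 4 (proof of* (ii)*).* Put $W=\frac12B_Y\times\frac12B_Z$, and let $v_s$ be the marginal functions of $\mathcal P_s$. If $Y$ or $Z$ is zero, the corresponding application of Lemma 3.1 below is omitted.

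Lemma 3.1, applied to $t-v_s(z)\le0$ with parameter $t$, gives homeomorphisms $\kappa_{s,t}$, compactly supported in $\operatorname{int}B_Z$, carrying $\{v_0\ge t\}$ onto $\{v_s\ge t\}$. They also match the interiors $\{v_0>t\}$ and $\{v_s>t\}$. All these sets are empty for $t\ge c+\eta$. Multiplying $s$ by a cut-off in $t$, we may therefore assume that $\kappa_{s,t}=\mathrm{id}$ for $t\ge c+2\eta$.

The sign of $v_s(\kappa_{s,t}(z))-t$ is now independent of $s$. Consider the systems in $y$

$$G_s(y,\kappa_{s,t}(z))\ge0,\qquad f_s(y,\kappa_{s,t}(z))-t\le0,$$

with parameter $p=(t,z)$. A solution outside $\frac12B_Y$ requires $t>c+2\eta$, and near such a point the data are independent of $s$. So Lemma 3.1 applies and gives $h_{s,t,z}$, equal to the identity for $z$ near $\partial B_Z$.

Let $\beta$ be a cut-off on $\operatorname{int}B_Y$ equal to 1 on $\frac12B_Y$. Define $\phi_{s,t}$ by applying successively

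$$(y,z)\mapsto(h_{s,t,z}(y),z),\qquad (y,z)\mapsto(y,\kappa_{s\beta(y),t}(z)).$$

On the image of $L^t(\mathcal P_0)$ under the first map, either $\beta(y)=1$ or $\kappa_{\cdot,t}=\mathrm{id}$. Hence $\phi_{s,t}$ carries $L^t(\mathcal P_0)$ onto $L^t(\mathcal P_s)$. It is supported inside $B_Y\times B_Z$, and $\phi_{0,t}=\mathrm{id}$.

*Step 5 (equality constraints).* Take $C^2$-coordinates $(x',w)$ with $w=H(x)$. Near 0 the zero set of $H_s$ is a $C^2$-small graph $w=\eta_s(x')$. Restriction to these graphs gives a path of problems without equations. It is close to the restriction of $\mathcal P$, for which 0 is strongly stable.

Step 3 is unchanged. For (ii), multiply $W$ by a small ball in $w$, and let $\phi_{s,t}$ be the family obtained for the restricted path. Apply $(x',w)\mapsto(\phi_{\beta(w),t}(x'),w)$, with a cut-off $\beta$ equal to 1 near 0. Then shift the graph of $\eta_0\circ\phi_{1,t}^{-1}$ onto that of $\eta_1$, as in (2.3). □

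## 4. Sufficiency of C1–C4

Assume C1–C4 and fix $\varepsilon>0$. The KT points $x_1,x_2,\dots$ form a closed discrete set. Put $c_i=f(x_i)$. By C4 and Lemma 3.2(i), the KT points with values near $c_i$ lie in a compact set. By C3, each $c_i$ is therefore isolated among the KT values.

Choose pairwise disjoint intervals $T_i=[c_i-4\varepsilon_i,c_i+4\varepsilon_i]$, $\varepsilon_i<\varepsilon$, each carrying a motion which is faithful outside a compact set. Choose a locally finite family of balls $V_i$ around the $x_i$, with disjoint closures and $|f-c_i|<\varepsilon_i$ on $V_i$. Let $\rho_i$ be a cut-off on $V_i$ equal to 1 near $x_i$.

For $|\delta_i|<\varepsilon_i$, let $\mathcal P^\delta$ be the problem with objective $f+\sum\delta_i\rho_i$. The $i$-th term affects only levels with $|t-c_i|<2\varepsilon_i$.

LEMMA 4.1. *There are $\bar\delta_i>0$ such that $\mathcal P^\delta$ is equivalent to $\mathcal P$, with $|\psi-\mathrm{id}|<\varepsilon$, whenever $|\delta_i|\le\bar\delta_i$ for all $i$.*

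*Proof.* We treat one interval $T=T_i$ and write $c,\rho,\delta$ for $c_i,\rho_i,\delta_i$. Let $\beta(t)$ be a cut-off equal to 1 for $|t-c|\le2\varepsilon_i$ and to 0 for $|t-c|\ge3\varepsilon_i$. For small $\delta$, the map $\psi_\delta(t)=t+\delta\beta(t)$ is an increasing homeomorphism of $T$.

Let $\theta$ be a motion over $T$, normalized at $c$ and faithful outside a compact set $K$. Enlarge $K$ so that $\theta_t(K)\supset V_i$ for all $t$. Choose a closed ball $N$ with $K\subset\operatorname{int}N$, and a bounded open neighbourhood $U$ of $\partial N$ whose closure misses $K$. Let $\chi$ be a cut-off equal to 1 near $\bigcup_t\theta_t(N\cup\bar U)$.

Where $\chi=1$, the system

$$H=0,\qquad G\ge0,\qquad f\le t+\delta\chi\cdot(\beta(t)-\rho)\tag{4.1}$$

describes $L^{\psi_\delta(t)}(\mathcal P^\delta)$. For $\delta=0$ it violates MFCQ only at $(c,x_i)$, and near that pair it is independent of $\delta$. For small $\delta$, Lemma 2.1 thus gives a family $k_{\delta,t}$, with $k_{0,t}=\mathrm{id}$, carrying $L^t$ onto the solution set of (4.1). That set equals $L^t$ if $|t-c|\ge3\varepsilon_i$. After a cut-off in $t$ we may assume that $k_{\delta,t}=\mathrm{id}$ near the ends of $T$.

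Put $h_{\delta,t}=\theta_t^{-1}k_{\delta,t}^{-1}\theta_{\psi_\delta(t)}$. As $\delta\to0$, these maps tend to the identity on compact sets, uniformly in $t$. For small $\delta$ and $x\in U$,

$$x\in L^c\iff\theta_{\psi_\delta(t)}(x)\in L^{\psi_\delta(t)}(\mathcal P^\delta)\iff h_{\delta,t}(x)\in L^c.$$

Lemma 2.3 gives $\hat h_{\delta,t}$, supported in $U$, preserving $L^c$, and equal to $h_{\delta,t}$ near $\partial N$. By (2.4),

$$\phi_{\delta,t}=\begin{cases}k_{\delta,t}\,\theta_t\,\hat h_{\delta,t}\,\theta_t^{-1}&\text{on }\theta_t(N),\\ \theta_{\psi_\delta(t)}\theta_t^{-1}&\text{elsewhere}\end{cases}$$

is a family of homeomorphisms. On both pieces, $x\in L^t$ if and only if $\phi_{\delta,t}(x)\in L^{\psi_\delta(t)}(\mathcal P^\delta)$. Moreover, $\phi_{\delta,t}=\mathrm{id}$ for $\delta=0$ and near the ends of $T$.

Choose $\bar\delta_i$ so small that, in addition, $\phi_{\delta,t}$ moves points of $B(0,i)$ by less than $1/i$. Use these maps over each $T_i$, and the identity at all other levels. The additional condition gives continuity at levels where the $T_i$ accumulate. □

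Now let $\tilde{\mathcal P}$ be close to $\mathcal P$. It has one KT point near each $x_i$. Denote its value by $c_i+\delta_i$; we may assume $|\delta_i|\le\bar\delta_i$. It remains to show that $\mathcal P^\delta$ and $\tilde{\mathcal P}$ are equivalent with $\psi=\mathrm{id}$.

Let $W_i\subset V_i$ be given by Lemma 3.2, and let $\chi_i$ be a fixed cut-off on $W_i$ equal to 1 near $x_i$. Along the path $\mathcal P^\delta+s\chi_i(\tilde{\mathcal P}-\mathcal P^\delta)$, the KT point stays in the interior of $\{\chi_i=1\}$. Its value $c(s)$ is continuous, and $c(0)=c(1)$. Subtract $(c(s)-c(0))\chi_i$ from the objective and apply Lemma 3.2(ii). The supports are disjoint and locally finite, so this can be done for all $i$ at once. We reach a problem $\mathcal P'$ which agrees with $\tilde{\mathcal P}$ on fixed neighbourhoods of the $x_i$.

Split $\tilde{\mathcal P}-\mathcal P'$ by a fixed smooth partition of unity subordinate to the shells $\{k-1<|x|<k+1\}$, $k\ge0$. Add the pieces along linear paths, first for all even $k$ and then for all odd $k$. If the pieces are small, no FJ points occur on their supports. Lemma 2.1, with parameter $t$, gives equivalences supported in the shells. Those of equal parity can be performed simultaneously.

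All requirements on $\tilde{\mathcal P}$ are $C^2$-bounds on a locally finite family of compact sets. Hence $\mathcal P$ is tightly structurally stable. □

## 5. Necessity of C1–C3

In this section and the next, $\mathcal P$ is structurally stable, and $\mathcal O$ is an open neighbourhood consisting of problems equivalent to $\mathcal P$. An equivalence defines a homeomorphism $(t,x)\mapsto(\psi(t),\phi_t(x))$ of $\mathbb R\times\mathbb R^n$. It transports motions, and so it preserves singular pairs and triviality at infinity.

Problems with $C^\infty$ data, LICQ on $M$, and only nondegenerate KT points are $C^2_S$-dense ([13], [14]). By adding small constants near the KT points, we can also make their values distinct. Call the resulting problems *generic*. By Corollary 2.2 and Lemma 3.2, the singular pairs of a generic problem are exactly the pairs $(f(x),x)$ with $x$ a KT point. Since $\mathcal O$ contains a generic problem, we obtain:

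(5.1) For every problem in $\mathcal O$, the singular pairs form a closed discrete set, and no two have the same level.

As in [1], we use local perturbations which create or remove stationary points. Each will be a polynomial multiplied by a cut-off.

LEMMA 5.1. *Any FJ point $\bar x$ of any problem can be made a nondegenerate KT point with the same value, by an arbitrarily $C^2$-small perturbation supported in a given neighbourhood of $\bar x$.*

*Proof.* An active inequality can be *dropped* by adding a small positive constant. If MFCQ fails at $\bar x$, we first reach the following position:

(5.2) Up to a factor, the active gradients satisfy exactly one linear relation. Its coefficients at all active inequalities are positive.

If the $Dh_i(\bar x)$ are dependent, drop all inequalities and perturb $DH(\bar x)$ to rank $m-1$. Otherwise take a relation with $\mu\ge0$, $\mu\ne0$, and $\mu$ of minimal support, and drop the other inequalities. A second, independent relation could be used to reduce the support, so (5.2) holds.

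In the first case, perturb $Df(\bar x)$ out of the span of the $Dh_i(\bar x)$. In both cases, add $\epsilon Df(\bar x)(x-\bar x)$, $\epsilon>0$, to a constraint with nonzero coefficient, taking an inequality in the second case. Now $\bar x$ is a KT point with independent $Dh_i(\bar x)$.

At any such KT point, choose multipliers with $\mu$ of minimal support and drop the other inequalities. This gives LICQ and $J_+=J_0(\bar x)$. Finally add a suitable small multiple of $|x-\bar x|^2$ to $f$. □

LEMMA 5.2. *For a problem in $\mathcal O$, distinct FJ points have distinct values. If $V$ is a neighbourhood of an FJ point $\bar x$, then the values of the FJ points outside $V$ are bounded away from $f(\bar x)$.*

*Proof.* By Lemmas 5.1 and 3.2(i), two FJ points with equal values would lead to a violation of (5.1). Next let $\rho$ be a cut-off on $V$ equal to 1 near $\bar x$. The objective $f+\delta\rho$ gives a problem in $\mathcal O$ for all small $|\delta|$. Apply the first assertion to these problems. □

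In particular, C3 holds.

LEMMA 5.3. *If $\mathcal P$ satisfies* (F) *or is tightly structurally stable, then* C1 *and* C2 *hold.*

*Proof.* Let $\bar x$ be an FJ point and $c=f(\bar x)$. For an open ball $V$ around $\bar x$, let $\mathcal C$ be the set of problems in $\mathcal O$ which agree with $\mathcal P$ outside a compact subset of $V$. They all have the same singular pairs $(t,x)$ with $x\notin V$.

*Step 1.* We claim that, for suitable $\mathcal O$ and $V$, all problems in $\mathcal C$ have the same finite number $\ell$ of singular pairs with $x\in V$.

Under (F), the total number of singular pairs is finite by (5.1). It is constant on $\mathcal O$, and the claim follows.

In the tight case, Lemma 5.2 and (5.1) give $\varepsilon>0$ such that $[c-3\varepsilon,c+3\varepsilon]$ contains no singular value of $\mathcal P$ except possibly $c$. Shrink $V$ and $\mathcal O$ so that $|\psi-\mathrm{id}|<\varepsilon$ is attainable and all objectives stay within $\varepsilon$ of $c$ on $V$. The number of singular pairs with level in $[c-2\varepsilon,c+2\varepsilon]$ is then constant on $\mathcal O$ and at most one. Again the claim follows.

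By Corollary 2.2, each problem in $\mathcal C$ has at least $\ell$ FJ points in $V$. It cannot have $\ell+1$, since Lemma 5.1 would make them all singular. So *each problem in $\mathcal C$ has exactly $\ell$ FJ points in $V$.*

*Step 2* (C1). Suppose MFCQ fails at $\bar x$, and perturb within $\mathcal C$ to position (5.2). Let $g$ be a constraint with nonzero coefficient, an inequality if one is active. The other active constraints have independent gradients. Let $\Sigma$ be their local zero manifold. We show that, after replacing $g$ by $g-\epsilon$ with small $\epsilon\neq0$ of a suitable sign, a fixed neighbourhood of $\bar x$ contains no FJ point.

If $\dim\Sigma=0$, the other active inequalities $u_j\geq0$ are coordinates on $\{H=0\}$, and $g=-\sum a_ju_j+o(|u|)$ with all $a_j>0$. For $\epsilon>0$ there are no feasible points nearby.

If $\dim\Sigma\ge1$, use coordinates $w$ on $\Sigma$ centred at $\bar x$. The function $g|_\Sigma$ is critical at 0. After a further perturbation in $\mathcal C$, its Hessian $R$ is nonsingular, and the gradient $a$ of $f|_\Sigma$ at 0 satisfies $\gamma=a^TR^{-1}a\ne0$. Suppose there are FJ points $x_k\to\bar x$ belonging to $\epsilon_k\to0$ with $\epsilon_k\gamma<0$. Since $a\ne0$, a subsequence of their normalized multipliers tends to a nonzero multiple of the relation (5.2), with $\alpha=0$. For large $k$ in this subsequence we therefore have

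$$x_k\in\Sigma,\qquad g(x_k)=\epsilon_k,\qquad D(g|_\Sigma)(x_k)=\tau_kD(f|_\Sigma)(x_k),\quad\tau_k\to0.$$

Hence $w_k=\tau_k(R^{-1}a+o(1))$ and $\epsilon_k=\frac12\tau_k^2(\gamma+o(1))$, a contradiction.

By Step 1, $\bar x$ is an isolated FJ point. Replace $g$ by $g-\epsilon\chi$, where $\chi=1$ near $\bar x$ and the support of $\chi$ lies in $V$ and contains no other FJ point. For small $\epsilon$ of the right sign, only $\ell-1$ FJ points remain in $V$. This contradicts Step 1.

*Step 3* (C2). Let the closure of $B(\bar x,\bar\delta)$ lie in $V$ and contain no other FJ point. Given $\delta\le\bar\delta$, take a cut-off $\chi$ on $B(\bar x,\delta)$ equal to 1 on $B(\bar x,\delta/2)$. Let $\tilde{\mathcal P}$ be close to $\mathcal P$ on $B(\bar x,\bar\delta)$. Then $\tilde{\mathcal P}$ and $\mathcal P+\chi(\tilde{\mathcal P}-\mathcal P)\in\mathcal C$ satisfy MFCQ there and have no FJ points with $\delta/4\le|x-\bar x|\le\bar\delta$. So they have the same KT points in that ball, and by Step 1 there is exactly one. □

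## 6. Necessity of C4

We describe two obstructions to triviality at infinity. They are invariant under equivalence and occur at only countably many levels. A KT value can be moved onto any nearby level, and it can also be moved off any countable set. Structural stability therefore excludes both obstructions near a KT value. They are inspired by the emerging and vanishing cycles and the engulfing arguments of Meigniez [15].

For a compact set $C\subset\mathbb R\times\mathbb R^n$, let $C_t$ be its slice at level $t$, and let $C^{\le t}$ be its part at levels $\le t$. The *range* of $C$ is the smallest interval containing its levels.

DEFINITION 6.1. A *wall* over $T$ is a pair $(\theta,N)$, where $N\subset\mathbb R^n$ is compact and $\theta$ is a motion over $T$ which is faithful near $\partial N$. It *encloses* a compact set $C\subset T\times\mathbb R^n$ if $C_t\subset\theta_t(\operatorname{int}N)$ for all $t$. If such a wall exists, $C$ is *enclosable*. □

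LEMMA 6.1. *Consider any problem satisfying* C1. *Let $T$ be a compact interval, $b\in T$, and let the closed ball $D$ contain all KT points with values in $T$.*

(i) *Let $(\theta,N)$ and $(\theta',N')$ be walls over $T$, normalized at $b$, with $D\subset\theta_t(\operatorname{int}N)$ and $\theta_t(N)\subset\theta'_t(\operatorname{int}N')$ for all $t$. Then some motion over $T$, normalized at $b$, equals $\theta$ on $N$, equals $\theta'$ off $N'$, and is faithful near $N'\setminus\operatorname{int}N$.*

(ii) *If $T\times B$ is enclosable for every closed ball $B$, then some motion over $T$ is faithful outside a compact set.*

*Proof.* (i) Fix $s\in T$ and, for the moment, normalize both walls at $s$. Corollary 2.2 gives a motion $\sigma$ near $s$, normalized at $s$ and faithful near $N'\setminus\operatorname{int}N$. For $t$ near $s$, the maps $h_t=\sigma_t^{-1}\theta_t$ and $h'_t=\sigma_t^{-1}\theta'_t$ respect $L^s$ on disjoint neighbourhoods of $\partial N$ and $\partial N'$, respectively. Apply Lemma 2.3 to each.

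Let $k_t$ be $h_t$ on $N$, $\hat h_t\hat h'_t$ on $N'\setminus N$, and $h'_t$ off $N'$. By (2.4), $\nu_t=\sigma_tk_t$ is a motion, and it has the required properties near $s$. The transition maps $\nu_{t'}\nu_t^{-1}$ follow $\theta$ inside the inner wall and $\theta'$ outside the outer wall. They match $L^t$ with $L^{t'}$ near the region between the walls. Compose such maps along a finite subdivision of $T$, starting at $b$.

(ii) Choose walls $(\theta^k,N_k)$, normalized at $b$, each enclosing $T\times(D\cup\bar B(0,k))$ and the set swept out by the preceding $N_{k-1}$. Repeated use of (i) makes $\theta^{k+1}$ equal to $\theta^k$ on $N_k$ and faithful on $N_{k+1}\setminus N_1$, without changing the sets $\theta^{k+1}_t(N_{k+1})$. These sets exhaust $\mathbb R^n$. So the limit is a motion, and it is faithful outside $N_1$. □

For a triple $(A,B,C)$ of compact subsets of $\mathbb R\times\mathbb R^n$ we consider two *tests* at level $t$:

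T1. The set $C^{\le t}$ is enclosable.

T2. Some compactly supported isotopy of $\mathbb R^n$, starting at the identity, preserving $L^t$ and fixing $C_t$ pointwise, moves $A_t$ into $B_t$.

Both become easier if $A$ and $C$ shrink and $B$ grows. A wall enclosing $C^{\le t}$ stays away from that set, and the isotopy in T2 fixes $C_t$. Hence:

(6.1) For $t$ in the range of $C$, the outcome of either test depends only on the sets $L^u\setminus C_u$, with $u$ in the range of $C$.

DEFINITION 6.2. A level $t_0$ is a *break* if there are triples with

$$A\subset\operatorname{int}A',\qquad B'\subset\operatorname{int}B,\qquad C\subset\operatorname{int}C'$$

such that $(A',B',C')$ passes one of the tests at all levels of some interval $(t_0-\eta,t_0)$, while $(A,B,C)$ fails that test at $t_0$. We also speak of a break if this happens after reversing the $t$-axis.

A singular pair $(t_0,x_0)$ is *obstructed* if $t_0$ is a break with $(t_0,x_0)\in\operatorname{int}C$ and with no other singular value in the range of $C'$. □

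These notions are invariant under equivalence. Moreover, *every problem has only countably many breaks*. Indeed, between the two triples one can insert a triple of finite unions of rational boxes. It passes on $(t_0-\eta,t_0)$ and fails at $t_0$. For a fixed triple and test, such intervals belonging to different $t_0$ are disjoint.

Fix a generic problem $\mathcal P^*\in\mathcal O$. Until the last paragraph of this section, $f$, $M$ and $L^t$ refer to $\mathcal P^*$, and $x_j$, $c_j$ denote its KT points and values. By Lemma 5.2, each $c_j$ is isolated among these values.

LEMMA 6.2. *No problem in $\mathcal O$ has an obstructed pair.*

*Proof.* By invariance it suffices to find one problem in $\mathcal O$ without obstructed pairs.

Choose pairwise disjoint open intervals $\Delta_j\ni c_j$ and a locally finite family of small disjoint balls $V_j$ around the $x_j$. Let $\rho_{jk}$, $k\ge1$, be cut-offs on $V_j$, equal to 1 near $x_j$, whose supports shrink to $x_j$ as $k\to\infty$. For an array $\omega=(\omega_{jk})$ of zeros and ones, let $\mathcal P_\omega$ have the objective

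$$f_\omega=f+\sum_{j,k}\omega_{jk}\epsilon_{jk}\rho_{jk},\qquad 0<\epsilon_{j,k+1}<\epsilon_{jk}/3.$$

Take the $\epsilon_{jk}$ so small that, for every $\omega$, the series converges in $C^2$ on each $V_j$, $\mathcal P_\omega\in\mathcal O$, $f_\omega(V_j)\subset\Delta_j$, and no new KT points appear. The $x_j$ remain nondegenerate KT points, with values $c_j(\omega)=c_j+\sum_k\omega_{jk}\epsilon_{jk}$.

There are countably many arrays $\omega'$ with only finitely many ones. The breaks of all the corresponding $\mathcal P_{\omega'}$ thus form a countable set $X$. The value $c_j(\omega)$ is an injective function of the $j$-th row of $\omega$. Hence we can choose $\omega$ with $c_j(\omega)\notin X$ for all $j$.

Suppose that $(c_i(\omega),x_i)$ is obstructed for $\mathcal P_\omega$, and let $T$ be the range of $C'$. The compact interval $T$ contains no $c_j(\omega)$ with $j\ne i$, so it meets at most three of the $\Delta_j$. Let $\omega'$ retain the first $k_0$ entries of these rows and vanish elsewhere.

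The other rows do not affect levels in $T$. For large $k_0$, truncating row $j$ changes the set $\{(t,x)\mid x\in L^t(\mathcal P_\omega)\}$ only in a small neighbourhood of $(c_j(\omega),x_j)$. This neighbourhood lies in $C$ if $j=i$, and misses $T\times\mathbb R^n$ if $j\ne i$. By (6.1), $c_i(\omega)$ is a break of $\mathcal P_{\omega'}$. This contradicts the choice of $\omega$. □

Fix a KT point $\bar x$ of $\mathcal P^*$, with value $c$. Let $D$ be a small closed ball around $\bar x$, and let $\rho$ be a cut-off on $D$ equal to 1 near $\bar x$. Let $T_0\ni c$ be an open interval containing no other $c_j$. If $T_0$ is small, then for each $t_0\in T_0$ the objective $f+(t_0-c)\rho$ gives a problem in $\mathcal O$ whose only singular pair over $T_0$ is $(t_0,\bar x)$.

Call a compact set $C\subset T_0\times\mathbb R^n$ *full* if $C_t\supset D$ throughout its range. From (6.1) and Lemma 6.2 we conclude:

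(6.2) $\mathcal P^*$ has no break $t_0$ for which $C$ and $C'$ are full and $t_0$ is interior to the range of $C$.

Call $b\in T_0$ *good* if $Df$ and the active gradients are independent at each point of $M\cap f^{-1}(b)$. By Sard's theorem, almost every level is good.

LEMMA 6.3. *Let $[b,d]\subset T_0$, with $b<d$ and $b$ good. Let $(\theta,N)$ be a wall over $[b,d]$, normalized at $b$ and enclosing $[b,d]\times D$. Let $N'$ be compact with $N\subset\operatorname{int}N'$. Then some motion over $[b,d]$, normalized at $b$, equals $\theta$ on $N$ and is faithful near $\partial N'$. The same holds with the $t$-axis reversed.*

*Proof.* The argument does not use the direction of the $t$-axis. By Corollary 2.2, any wall around $D$ over a compact subinterval of $T_0$ can be prolonged slightly. So let $\theta$ be defined over $[b-\eta_0,d+2\eta_0]\subset T_0$, still enclosing $D$, and faithful on an open set $U\supset\partial N$.

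*Step 1 (slides).* Choose a smooth proper function $\zeta$, bounded below, with $\zeta\le0$ on $N$ and $\zeta\ge1$ off $(N\cup U)\cap\operatorname{int}N'$. Since $b$ is good, the system describing $L^b$ satisfies LICQ. The values which are regular for $\zeta$ on $\mathbb R^n$ and on all strata of $L^b$ form an open dense set. After reparametrizing $\zeta$, we may assume that the *bands* $[0,4]$ and $[5,11]$ consist of such values, and that the sets $N_r=\{\zeta\le r\}$ satisfy

$$N\subset N_0,\qquad N_4\subset(N\cup U)\cap\operatorname{int}N',\qquad N'\subset N_5.$$

Over the bands, a partition of unity gives a smooth vector field $\xi$ with $D\zeta\cdot\xi=1$ which, near each point of $L^b$, annihilates the constraints of $L^b$ active there. Multiply $\xi$ by functions of $\zeta$ and integrate. For $r,r'$ in an open subinterval of a band, this yields an isotopy which preserves $L^b$, carries $N_r$ onto $N_{r'}$, and is supported over that subinterval. We call it a *slide*.

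Conjugating a slide by a motion which is normalized at $b$ and faithful on its support gives an isotopy preserving $L^t$.

*Step 2 (short motions).* Use Corollary 2.2 near a large sphere, and then Lemma 6.1(i). This gives:

(6.3) For each $s\in[b,d]$ and each compact $K$ there is a motion $\nu$ near $s$, normalized at $s$, with $\nu_u=\theta_u\theta_s^{-1}$ on $\theta_s(N_3)$, which is faithful on $K\setminus\theta_s(N_0)$.

Let $\sigma$ be such a motion for $s=b$ and $K=N_{11}$. Let it be defined over $[b-\eta,b+2\eta]$, with $\eta<\eta_0$ and $b+2\eta<d$. Put $s_1=b+\eta$.

Write $\theta[r;T]=\{(u,\theta_u(x))\mid u\in T,\ x\in N_r\}$, and similarly for other motions. Define

$$Z_r=\theta[r;[b,d+\eta_0]]\cup(\{b\}\times N_8),\qquad 0<r<4,$$
$$Z'=\theta[2;[b-\eta,d+2\eta_0]]\cup\sigma[9;[b-\eta,s_1]].$$

These sets are full, and $Z_1\subset\operatorname{int}Z'$. Whether $Z_r^{\le t}$ is enclosable is independent of $r$, because a wall can be composed with a $\theta$-conjugated slide in the first band.

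If $Z_3^{\le t}$ is enclosable, where $b<t\le d$, Lemma 6.1(i) gives a motion $\tau$ over $[b,t]$ with

$$\tau_b=\mathrm{id},\qquad \tau=\theta\text{ on }N_3,\qquad \tau\text{ faithful on }N_8\setminus N_0.\tag{6.4}$$

For $t=d$ this proves the lemma.

Suppose therefore that $Z_1^{\le d}$ is not enclosable. Let $t_0$ be the supremum of those $t$ for which $Z_1^{\le t}$ is enclosable. Since walls can be prolonged, $Z_1^{\le t_0}$ is not enclosable. The wall $(\sigma,N_{10})$ then shows that $b+2\eta<t_0\le d$.

We shall enclose $Z'^{\le t}$ for every $t\in(b+2\eta,t_0)$. This makes $t_0$ a break for T1, contrary to (6.2). Fix such a $t$ and a motion $\tau$ as in (6.4).

*Step 3 (comparison of $\sigma$ and $\tau$).* For $s\in[b,b+2\eta]$ consider the statement

$\Pi(s)$: a compactly supported isotopy, preserving $L^s$ and fixing $\theta_s(N_{r_3})$ pointwise, moves $\sigma_s(N_{r_1})$ into $\tau_s(N_{r_2})$.

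Its truth is independent of $r_1\in(5,11)$, $r_2\in(5,8)$ and $r_3\in(0,3)$. To change $r_1$, precede the isotopy by a $\sigma$-conjugated slide. To change $r_2$, follow it by a $\tau$-conjugated slide. To change $r_3$, conjugate it by a $\theta$-conjugated slide supported over $(0,3)$.

For $s$ near $b$, $\Pi(s)$ holds with $(r_1,r_2)=(6,7)$ and the constant isotopy. It is also an open condition. Indeed, let $e$ be an isotopy for $\Pi(s)$ with $(r_1,r_2,r_3)=(7,6,2)$, and take $\nu$ from (6.3) with $K$ containing its support. For $u$ near $s$, the isotopy $\nu_ue\nu_u^{-1}$ proves $\Pi(u)$ with $(6,7,2)$.

Suppose $\Pi$ fails somewhere in $[b,s_1]$, and let $s_0>b$ be the first such level. Take small compact neighbourhoods $T\subset\operatorname{int}T'$ of $s_0$. The triples

$$(A,B,C)=(\sigma[6;T],\ \tau[7;T'],\ \theta[1;T]),$$
$$(A',B',C')=(\sigma[7;T'],\ \tau[6;T],\ \theta[2;T'])$$

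make $s_0$ a break for T2, contrary to (6.2). Hence $\Pi(s_1)$ holds.

*Step 4 (splicing).* Let $e_\lambda$, $\lambda\in[0,1]$, be an isotopy for $\Pi(s_1)$ with $(r_1,r_2,r_3)=(10,7,2)$. Take $\nu$ from (6.3) at $s_1$, with $K$ containing $\sigma_{s_1}(N_{11})$ and the support of $e$. For $s_2$ slightly greater than $s_1$, define

$$\kappa_u=\begin{cases}\sigma_u,&b-\eta\le u\le s_1,\\ \nu_u\,e_{(u-s_1)/(s_2-s_1)}\,\sigma_{s_1},&s_1\le u\le s_2,\\ \tau_u\tau_{s_2}^{-1}\kappa_{s_2},&s_2\le u\le t.\end{cases}$$

This motion equals $\theta$ on $N_2$. Over the first two intervals it is faithful near $\partial N_{10}$ by construction. If $s_2-s_1$ is small, then $\tau_{s_2}^{-1}\kappa_{s_2}$ maps $\partial N_{10}$ into $\operatorname{int}N_8\setminus N_2$. By (6.4), $\kappa$ is then faithful near $\partial N_{10}$ over the third interval too.

So $(\kappa,N_{10})$ is a wall, and it encloses $Z'^{\le t}$. This is the required contradiction. □

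We can now prove C4. Let $T\subset T_0$ be a compact interval with $c$ in its interior, and let $B\supset D$ be a closed ball. By Corollary 2.2, we can subdivide $T$ at good levels so that $B$ is enclosed by a wall over each piece.

Two walls over adjacent intervals can be merged. Normalize both at the common endpoint, and choose a ball $N'$ containing both of their compact sets in its interior. Apply Lemma 6.3 in both directions and concatenate the resulting motions. This gives one wall, with compact set $N'$, which encloses everything the two walls enclosed.

By induction, $T\times B$ is enclosable. By Lemma 6.1(ii), $c$ is trivial at infinity for $\mathcal P^*$.

By equivalence, all singular values of all problems in $\mathcal O$ are trivial at infinity. Finally, let $\bar x$ be any KT point of the original problem $\mathcal P$. By Lemmas 5.1 and 3.2(i), its value is singular for a problem in $\mathcal O$ which agrees with $\mathcal P$ outside a compact set. Triviality at infinity is unaffected by such a change, so $\mathcal P$ satisfies C4.

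Together with Sections 4 and 5, this proves (a), (b) and (c). □

## 7. Examples

In all three examples $n=1$ and $I=\emptyset$. The first two prove (d).

EXAMPLE 7.1 (structural stability without C1). Let $f(x)=x$ and $g(x)=x^2\cos2\pi x$. Then $M$ is the complement of the intervals $(k+\frac14,k+\frac34)$, $k\in\mathbb Z$, and MFCQ fails at 0.

For a $C^2_S$-close problem, $\tilde f$ is an increasing diffeomorphism of $\mathbb R$. The set $\{\tilde g<0\}$ consists of one interval near each of the old ones and at most one more near 0, where $\tilde g$ is strictly convex. In either case these intervals have disjoint closures, form a locally finite family, and are ordered like $\mathbb Z$. Hence an increasing homeomorphism $\phi$ carries $M$ onto $\tilde M$. Then $\phi_t=\phi$ and $\psi=\tilde f\circ\phi$ give an equivalence. □

EXAMPLE 7.2 (structural stability without C2). Let $g(x)=\sin\pi x$, so that $M=\bigcup_k[2k,2k+1]$. Let $f$ be a smooth function which equals $3k-(x-2k-\frac14\operatorname{sign}k)^2$ near the $k$-th interval. The KT point 0 is not strongly stable, since $f-\epsilon x$ has no KT point near 0 for $\epsilon>0$.

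For a close problem, the feasible set is again a sequence of intervals, whose images under $\tilde f$ are disjoint and increase with $k$. There is $k_0\in\{0,1\}$ with the following property. For $k<k_0$, $\tilde f$ decreases strictly on the $k$-th interval. For $k\ge k_0$, it first increases strictly and then decreases strictly, ending below its initial value. For the original problem, $k_0=1$.

Match the $k$-th original interval with the $(k+k_0-1)$-th perturbed one. Choose $\psi$ so as to match the values at their endpoints and interior maxima. Define $\phi=\tilde f^{-1}\circ\psi\circ f$ on each monotone branch, and extend $\phi$ affinely over the gaps. This is an equivalence. □

EXAMPLE 7.3 (C4 is not redundant). The unconstrained problem with $f(x)=x^2e^{-x}$ satisfies C1–C3 and (F). However, $L^0=\{0\}$, while $L^t$ is unbounded for $t>0$. So the KT value 0 is not trivial at infinity, and the problem is not structurally stable. □
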